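# A SHARP THRESHOLD FOR BEATING THE 1/t RATE OF THE SMOOTHED KL GRADIENT FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein gradient flow (WGF) of the smoothed KL divergence carries a distribution to the standard Gaussian using only denoising scores. From an initial law with KL divergence $H<\infty$, it is known to bring the smoothed divergence below $\delta$ within time $H/(2\delta)$. We ask how far this guarantee can be improved at a fixed smoothing level. The answer changes at $\delta=e^{-\kappa d}$, where $d$ is the dimension and $\kappa d$ is the smoothed divergence of a point mass at the origin.

Fix $\gamma\in(0,1)$ and let $\delta$ be small. If $\delta\ge e^{-(1-\gamma)\kappa d}$, a mixture of two Gaussians with $H\le1$ needs time $\Omega(1/\delta)$. If $\delta\le e^{-(1+\gamma)\kappa d}$, time $O\big((1+H)/(\delta\log(1/\delta))\big)$ suffices for every initial law. Both constants are independent of the dimension. Moreover, every trajectory with $H<\infty$ decays as $o(1/(t\log t))$. In every dimension, our time bound is attained up to a constant along a sequence $\delta\to0$, by nearly atomic laws with large $H$. The main tool is a log-Sobolev inequality that improves by a logarithmic factor at approximate critical points of small energy.

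## 1 INTRODUCTION

An autoencoder becomes a one-step generator once its latent distribution has been moved to the Gaussian $q=\mathcal N(0,I)$ and its decoder has been adapted. Anonymous (2026) proposed moving it along the WGF of
$$\mathcal F(p)=D_{\rm KL}(p_\epsilon\|q),\qquad p_\epsilon=\mathrm{Law}(aX+\sigma Z).$$
Here $X\sim p$ and $Z\sim q$ are independent, $a=1-\epsilon\in(0,1)$, and $\sigma^2=1-a^2$. That work shows that $\mathcal F$ satisfies no uniform Polyak–Łojasiewicz inequality. It nevertheless proves
$$\mathcal F(p_t)\le\frac{\mathcal G(p_0)}{2t},\qquad \mathcal G(p):=D_{\rm KL}(p\|q). \tag{1}$$

The proof of (1) applies the Gaussian log-Sobolev inequality (LSI) at every time. The LSI is tight for shifted Gaussians, yet the flow removes a shift exponentially fast. This raises a question:

> Can a trajectory stay slow while nearly saturating the LSI, or must it eventually beat the $1/t$ rate?

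We show that both happen, on opposite sides of an explicit threshold. Define the hitting time and its worst case per unit of initial divergence by
$$\tau(p_0,\delta)=\inf\{t:\mathcal F(p_t)\le\delta\},\qquad T_d(\delta)=\sup_{\mathcal G(p_0)<\infty}\frac{\tau(p_0,\delta)}{1+\mathcal G(p_0)},$$
where $p_0$ ranges over laws on $\mathbb R^d$. By (1), $T_d(\delta)\le1/(2\delta)$. The value of $\mathcal F$ at the point mass at the origin is $\kappa d$, where
$$\kappa=\log(1/\sigma)-a^2/2>0 .$$

In the following summary, $\gamma\in(0,1)$ is fixed, $\delta$ is small, and constants depend only on $\epsilon$ and $\gamma$.

- We prove that once $\mathcal F$ is small and below $e^{-(1+\gamma)\kappa d}$, either its Wasserstein gradient is large or the LSI improves by a factor of order $\log(1/\mathcal F)$ (Theorem 1). Only a finite second moment is assumed.
- We deduce that $T_d(\delta)=O(1/(\delta\log(1/\delta)))$ for $\delta\le e^{-(1+\gamma)\kappa d}$, and that $\mathcal F(p_t)=o(1/(t\log t))$ whenever $\mathcal G(p_0)<\infty$ (Theorem 2).
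- We show that the threshold is sharp: $T_d(\delta)=\Theta(1/\delta)$ for $\delta\ge e^{-(1-\gamma)\kappa d}$ (Theorem 3a).
- We show that the logarithm cannot be improved: in every dimension, $T_d(\delta)=\Omega(1/(\delta\log(1/\delta)))$ along a sequence $\delta\to0$ (Theorem 3b).

## 2 RELATED WORKS

**Entropy as a second Lyapunov functional.** We build on the entropy identity and the score moment bounds of Anonymous (2026). Differentiating entropy along another gradient flow is the flow interchange technique (Matthes et al., 2009), used for mollified energies by Carrillo et al. (2019). Huix et al. (2024) prove a descent lemma for a mollified KL divergence.

The closest recent work is Lin & Rigollet (2026). They obtain $o(1/t)$ decay for spectrally nonnegative interaction energies on closed manifolds, and their integrability argument also turns (1) into $o(1/t)$. Their lower bounds concern linearized flows, or nonlinear flows for inverse fractional Laplacian kernels. Chizat et al. (2026) prove rates for the latter kernels, which are local apart from the Coulomb case. Our logarithmic gain is global, and our lower bounds hold for the nonlinear flow with Gaussian smoothing.

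**Fixed-bandwidth obstructions.** Turan et al. (2026) show by linearization that Gaussian drifting needs exponential time to remove high frequencies. Stéphanovitch & Aamari (2026) prove logarithmic lower bounds on the *unsmoothed* error of nonlinear drifting on the torus. Neither gives the worst-case decay of the smoothed objective.

**Gaussian channels and mixtures.** The threshold comes from a high-probability consequence of the I-MMSE formula (Guo et al., 2005). We derive it by combining convexity and concentration of a free energy, a familiar device in spin glass theory. Venkat & Weissman (2012) give other pointwise versions of that formula. Our one-dimensional examples start from best finite-mixture approximations, whose errors are studied by Ma et al. (2024). We analyze them by classical zero counting (Karlin, 1968) and by derivative interpolation in the spirit of Jiang & Zhang (2009).

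## 3 BACKGROUND AND MOTIVATION

For $p\in\mathcal P_2(\mathbb R^d)$, write $Y=aX+\sigma Z$ and $Kf(x)=\mathbb Ef(ax+\sigma Z)$. Set
$$g=p_\epsilon/q,\qquad u=\log g,\qquad U=Ku,\qquad v=-\nabla U=-aK\nabla u .$$
Tweedie's formula gives $s(y):=\nabla\log p_\epsilon(y)=-\mathbb E[Z\mid Y=y]/\sigma$, and
$$\nabla u(y)=y+s(y)=\frac a{\sigma^2}\big(\mathbb E[X\mid Y=y]-ay\big),\qquad \nabla^2u(y)=\frac{\mathrm{Cov}(Z\mid Y=y)-a^2I}{\sigma^2}. \tag{2}$$
In particular $\nabla v\preceq\lambda I$, where $\lambda=a^4/\sigma^2$.

The WGF is the equation $\dot X_t=v_t(X_t)$, with $v_t$ computed from $p_t=\mathrm{Law}(X_t)$. We use the solution from Theorem 2 of Anonymous (2026). For every $p_0\in\mathcal P_2$, it is the $L^2$ limit, uniformly on bounded time intervals, of semi-implicit Picard iterates started from the constant trajectory. Define
$$\mathcal D(p)=\mathbb E|v(X)|^2,\qquad\mathcal I(p)=\mathbb E|\nabla u(Y)|^2 .$$
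When $\mathcal G(p_0)<\infty$, the flow satisfies (Lemma A.1)
$$\frac d{dt}\mathcal F(p_t)=-\mathcal D(p_t),\qquad\frac d{dt}\mathcal G(p_t)=-\mathcal I(p_t). \tag{3}$$
The bound (1) follows from (3) and the LSI $\mathcal I\ge2\mathcal F$.

**Why a logarithm, and why a threshold.** We first argue heuristically. In the linearized flow, a Hermite mode of degree $k$ relaxes at rate $ka^{2k}$ and has $\mathcal I=2k\mathcal F$. The modes that survive until time $t$ have $k\gtrsim\log t$, which suggests a gain of $\log t$. However, $\mathcal F$ can be small and still be dominated by a rare event on which $g$ is enormous. Linearization misses such events. For example, an atom of mass $e^{-L}$ at the origin remains visible through the noise as long as $L<\kappa d$. The main difficulty is to show that no nearly stationary rare component can stay visible beyond that point.

## 4 MAIN THEORETICAL RESULTS

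Throughout, $\epsilon,\gamma\in(0,1)$ are fixed. The positive constants $c,C,L_0,\delta_0$ depend only on them. The following inequality is proved in Appendix B.

**Theorem 1.** *Let $p\in\mathcal P_2(\mathbb R^d)$ have $\mathcal F(p)=e^{-L}$ with $L\ge\max\{L_0,(1+\gamma)\kappa d\}$. Then*
$$\mathcal D(p)\ge\mathcal F(p)^{3/2}\qquad\text{or}\qquad\mathcal I(p)\ge cL\,\mathcal F(p).$$

**Proof Sketch of Theorem 1:** Suppose $\mathcal D$ is small. We bound $\mathcal F$ by a Hellinger term plus $\mathbb E(u(Y)-2)_+$. Testing the velocity against exponentials shows that $\sqrt g-1$ has almost no weight on Hermite degrees below $cL$. This controls the first term.

For the second term, the particles that almost never produce $u(Y)>1$ are handled by the LSI for the noise. The remaining particles have total mass at most about $e^{-L}$. Because $L>\kappa d$, the I-MMSE formula implies that they are pulled inward whenever they stand out from the background. They barely move, so an opposing force must be present. We show that such a force generates a large Fisher information. □

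Combining Theorem 1 with (3) gives the improved rate, proved in Appendix C.

**Theorem 2.** *Let $\mathcal G(p_0)<\infty$. If $\delta\le\min\{\delta_0,e^{-(1+\gamma)\kappa d}\}$, then*
$$\tau(p_0,\delta)\le\frac{C\,\mathcal G(p_0)}{\delta\log(1/\delta)}+\frac2{\sqrt\delta}.$$
*Moreover, $\int_1^\infty\mathcal F(p_t)\log t\,dt<\infty$ and $\mathcal F(p_t)=o(1/(t\log t))$.*

Our lower bounds are proved in Appendix D.

**Theorem 3.**

*(a) If $e^{-(1-\gamma)\kappa d}\le\delta\le\delta_0$, there is a mixture $p_0$ of two centered Gaussians with $\mathcal G(p_0)\le1$ and $\tau(p_0,\delta)\ge c/\delta$.*

*(b) There is a sequence $\delta_N\to0$, depending only on $\epsilon$, such that for every $d\ge1$,*
$$T_d(\delta_N)\ge\frac c{\delta_N\log(1/\delta_N)} .$$

**Proof Sketch of Theorem 3:** A narrow cluster expands at most exponentially, and its KL cost is logarithmic in its inverse width. For (a), we place a cluster of mass of order $\delta/d$ at the origin. For (b), we thicken the best $N$-atom law on the line, giving each atom the width it needs to survive for a prescribed time. Zero counting shows that all the expansion rates are nonnegative. Their weighted sum is exactly $\mathcal I$, which we bound by $C\mathcal F\log(1/\mathcal F)$. □

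Together, Theorems 2 and 3 give
$$c\le\limsup_{\delta\to0}\ \delta\log(1/\delta)\,T_d(\delta)\le C\qquad\text{for every }d .$$
They also give a phase transition. Take $\delta=e^{-\theta d}$ and let $d\to\infty$. Then $\delta\,T_d(\delta)$ stays bounded away from zero if $0<\theta<\kappa$, and is $O(1/d)$ if $\theta>\kappa$.

## 5 CONCLUSIONS

Among guarantees linear in the initial KL divergence, (1) can be improved by one logarithm and no more. In the worst case, the improvement starts at accuracy $e^{-(\kappa+o(1))d}$. For $\epsilon=0.1$ and $d=128$, one of the settings used by Anonymous (2026), $\kappa d\approx54$.

**Limitations and Future Work.** Theorem 3(b) holds along a sequence of accuracies and uses initial laws with large KL divergence. We do not prove it for every $\delta$, or under a fixed bound on $\mathcal G(p_0)$. We also do not resolve the window around the threshold or track the dependence of constants on $\epsilon$ and $\gamma$. All results concern the smoothed divergence along the exact flow.

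## A AUXILIARY RESULTS

We write $\|\cdot\|_r$ for the $L^r(q)$ norm. We use the Gaussian Poincaré, log-Sobolev and concentration inequalities (Bakry et al., 2014). The LSI and Jensen's inequality give
$$q(f\ne0)\le\beta<1\quad\Longrightarrow\quad\|f\|_2^2\le\frac{2\|\nabla f\|_2^2}{\log(1/\beta)}. \tag{4}$$

The identities (3) appear in Anonymous (2026). We include a justification for nonsmooth initial laws.

**Lemma A.1.** *For $p,p'\in\mathcal P_2$, with $U$ computed from $p$,*
$$\mathcal F(p')=\int U\,dp'+D_{\rm KL}(p'_\epsilon\|p_\epsilon),\qquad0\le D_{\rm KL}(p'_\epsilon\|p_\epsilon)\le\frac{a^2}{2\sigma^2}W_2^2(p,p'). \tag{5}$$
*If $\mathcal G(p_0)<\infty$, then (3) holds in integrated form.*

*Proof.* We have $\mathbb E[e^{|Z|^2/2}\mid Y=y]=(2\pi\sigma^2)^{-d/2}/p_\epsilon(y)$. Two uses of Jensen's inequality give
$$\mathbb E[|Z|^2\mid Y=y]\le\mathbb E|y-aX|^2/\sigma^2.$$
By (2), $\nabla u$ and $v$ grow at most linearly, and their derivatives at most quadratically. These bounds are uniform over laws with bounded second moment.

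The identity in (5) comes from $\log(p'_\epsilon/q)=u+\log(p'_\epsilon/p_\epsilon)$. The upper bound is joint convexity of KL applied to an optimal coupling. Since $t\mapsto X_t$ is locally Lipschitz in $L^2$, (5) shows that $\mathcal F(p_t)$ is locally Lipschitz, with derivative $\mathbb E[\nabla U_t(X_t)\cdot\dot X_t]=-\mathcal D(p_t)$.

The growth bounds also make the flow map a $C^1$ diffeomorphism of linear growth. Let $\mathcal L=\Delta-x\cdot\nabla$. The change of variables formula gives $\mathcal G(p_t)-\mathcal G(p_0)=\int_0^t\int\mathcal LU_r\,dp_r\,dr$. Since $\mathcal L$ commutes with $K$, integration by parts yields
$$\int\mathcal LU\,dp=\int\mathcal Lu\,dp_\epsilon=-\mathcal I(p). \tag{6}$$
This proves the second identity in (3). □

**Lemma A.2 (A pointwise I-MMSE inequality).** *Let $\xi\sim\mu$ satisfy $|\xi|\le r$ and be independent of $Z$. Let $\Phi(y)=\log\mathbb Ee^{\xi\cdot y-|\xi|^2/2}$. For $\ell>0$ and $t\in(0,1)$, with probability at least $1-3e^{-\ell}$,*
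$$\xi\cdot\nabla\Phi(\xi+Z)\ge(1+t)\,\Phi(\xi+Z)-\frac{\ell+3r\sqrt\ell}{1-t}.$$

*Proof.* For a compactly supported law $\nu$, let $J_\nu(b)=D_{\rm KL}(\mathrm{Law}(\sqrt b\,\xi'+Z)\|q)$, where $\xi'\sim\nu$. This equals $\frac b2\mathbb E|\xi'|^2$ minus the mutual information between $\xi'$ and $\sqrt b\,\xi'+Z$. By Guo et al. (2005), the derivative of that mutual information is half the minimum mean-square error, which is nonincreasing in $b$. So $J_\nu$ is convex, with $J_\nu(0)=0$.

Put $\bar\Phi(x)=\mathbb E\Phi(x+Z)$ and $B=\{x:\bar\Phi(tx)>t^2\bar\Phi(x)+\ell\}$. If $\mu(B)>0$, take $\nu=\mu(\cdot\mid B)$. We have $\int e^\Phi dq=1$, and the density of $\xi'+Z$ relative to $q$ is at most $e^\Phi/\mu(B)$. The Gibbs variational inequality therefore gives
$$\int\bar\Phi(tx)\,d\nu\le J_\nu(t^2)\le t^2J_\nu(1)\le t^2\int\bar\Phi\,d\nu+\log\frac1{\mu(B)} .$$
Hence $\mu(B)\le e^{-\ell}$.

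The function $\Phi$ is $r$-Lipschitz. Apply Gaussian concentration twice, conditionally on $\xi$. With probability at least $1-3e^{-\ell}$,
$$\Phi(t\xi+Z)\le t^2\Phi(\xi+Z)+\ell+2r\sqrt{2\ell}.$$
Finally, convexity of $\Phi$ gives $(1-t)\,\xi\cdot\nabla\Phi(\xi+Z)\ge\Phi(\xi+Z)-\Phi(t\xi+Z)$. □

The next lemma concerns a function that crosses zero at a steady slope. It says that the function is rarely near zero, on the scale of its mean overshoot.

**Lemma A.3.** *For $\alpha,\zeta\in(0,1)$ there is $c_*>0$, independent of $d$, with the following property. Let $V\in C^1(\mathbb R^d)$ have a gradient of polynomial growth, let $\beta=q(V>0)>0$, and let $\mathbf e$ be a unit vector. Suppose that:*

- *a set $\Omega$ satisfies $\int_\Omega(1+|\nabla V|^2)\,dq\le c_*\beta$;*
- *off $\Omega$, we have $|\nabla V|\le1/\alpha$, and $\partial_{\mathbf e}V\ge\alpha$ wherever $|V|\le1$.*

*Then some $S>0$ satisfies $q(|V|<S)\le\zeta\beta$ and $S\beta\ge c_*\int V_+\,dq$.*

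*Proof.* Let $S_0=s_0/\sqrt{\log(e/\beta)}$ with $s_0\le1$, and let $\beta_0=q(|V|<S_0)$. Integrate $\min\{(V+S_0)_+,2S_0\}$ by parts in the direction $\mathbf e$. The standard bound $\int_B|z\cdot\mathbf e|\,dq\le Cq(B)\sqrt{\log(e/q(B))}$, with $C$ absolute, gives
$$\alpha\beta_0-2c_*\beta\le\int_{|V|<S_0}\partial_{\mathbf e}V\,dq\le2S_0\int_{V>-S_0}|z\cdot\mathbf e|\,dq\le2Cs_0(\beta+\beta_0).$$
If $s_0$ and $c_*$ are small in terms of $\alpha$ and $\zeta$, then $\beta_0\le\zeta\beta$.

Let $m=\int V_+\,dq$ and $B_0=1+\alpha^{-2}$. The hypotheses give $\|\nabla V_+\|_2^2\le B_0\beta$. There are three cases.

1. If $\beta\le1/2$, then (4) and Cauchy–Schwarz give $m\le\beta\sqrt{2B_0/\log(1/\beta)}$. Take $S=S_0$.
2. If $\beta>1/2$ and $m^2\le8B_0/\zeta$, take $S=S_0$, which is at least $s_0/2$.
3. Otherwise take $S=m/2$. The Poincaré and Chebyshev inequalities give $q(V_+<m/2)\le4B_0/m^2\le\zeta\beta$.

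In each case $S\beta\ge c_*m$, after decreasing $c_*$ if needed. □

## B PROOF OF THEOREM 1

**Notation.** We drop the argument $p$, so that $\mathcal F=e^{-L}$ and $d\le L/\kappa$. We may assume
$$\mathcal D\le\mathcal F^{3/2},\qquad\mathcal I\le L\mathcal F,$$
and that $L$ is large. A quantity is *negligible*, written $\mathsf n$, if it is at most $Ce^{-(1+c)L}$. Multiplying by a power of $L$ preserves this property. Inside expectations, $u$ and the other functions of $y$ are evaluated at $Y$. We write $\mathbb E_x$ and $\mathbb P_x$ for conditioning on $X=x$.

We will fix two small parameters $\rho$ and $\eta$, depending only on $\epsilon$ and $\gamma$. Constants that multiply a power of $\rho$ or $\eta$ do not depend on that parameter.

**Proof Outline.** Let $h=\sqrt g-1$. Then $\|h\|_2^2\le\mathcal F$ and $\|\nabla h\|_2^2=\mathcal I/4$. Since $\mathcal F=\int(g\log g-g+1)\,dq$, pointwise comparison with $(\sqrt g-1)^2$ gives
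$$\mathcal F\le C\|h\|_2^2+\mathbb E(u-2)_+,\qquad\mathbb P(u>1)+\mathbb Eu_-^2\le C\|h\|_2^2 . \tag{7}$$
Lemma B.1 removes the tails, and Lemma B.2 bounds $\|h\|_2^2$. Lemmas B.3–B.6 bound $\mathbb E(u-2)_+$. The exact value of $\kappa$ is used only in Lemma B.4.

**Lemma B.1.** *Let $\Xi=L+|X|^2+|Z|^2+|s(Y)|^2$. For $R=C_0\sqrt L$ with $C_0$ large, and for every event $B$,*
$$\mathbb E[|X|^2;|X|>R]+\mathbb P(|Z|>R)\le C\mathcal F^{3/2},\qquad\mathbb E[\Xi;B]\le CL\,\mathbb P(B)+C\mathcal F^{3/2}.$$
*Also $u_++|\nabla u|^2\le C\Xi$.*

*Proof.* By Jensen's inequality, each $W\in\{Z,s(Y),Ks(X)\}$ satisfies $\mathbb Ee^{\sigma^2|W|^2/4}\le2^{d/2}$. For $C_0$ large, it follows that $\mathbb E[|W|^2;|W|>aR/2]\le C\mathcal F^2$.

Since $v(x)=-a^2x-aKs(x)$, either $|v(x)|\ge a^2|x|/2$ or $|Ks(x)|\ge a|x|/2$. Hence $\mathbb E[|X|^2;|X|>R]\le C\mathcal D+C\mathcal F^2$. The bound on $\mathbb E[\Xi;B]$ follows by truncating $|X|$, $|Z|$ and $|s(Y)|$ at $R$. The last claim follows from (2) and $u(y)\le|y|^2/2+d\log(1/\sigma)$. □

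**Lemma B.2.** $\|h\|_2^2\le C\mathcal I/L+\mathsf n$.

*Proof.* Let $e_\theta(y)=e^{\theta\cdot y-\theta\cdot\theta/2}$ and $H(\theta)=\int he_\theta\,dq$. The function $H$ is entire on $\mathbb C^d$, and
$$|H(\theta)|\le\sqrt{\mathcal F}\,e^{|\theta|^2/2},\qquad H(0)=-\tfrac12\|h\|_2^2,\qquad\nabla H(\theta)=\int e_\theta\nabla h\,dq .$$

*Step 1: $H$ is small on a real ball.* Fix a real $\theta$ with $|\theta|\le\rho\sqrt L$, where $\rho\le1/10$. Put
$$m(y)=\mathbb E\big[e_{\theta/a}(X)\mathbf 1_{|X|\le R}\mid Y=y\big],\qquad\text{so that }0\le m\le e^{C\rho L}.$$
Since $v=-aK\nabla u$,
$$\Big|2\int m\sqrt g\,\nabla h\,dq\Big|=\frac1a\Big|\mathbb E\big[e_{\theta/a}(X)\mathbf 1_{|X|\le R}\,v(X)\big]\Big|\le Ce^{C\rho L}\mathcal F^{3/4}. \tag{8}$$

We now compare $m\sqrt g$ with $e_\theta$. We have
$$g(y)=\int\sigma^{-d}e^{|x|^2/2-|x-ay|^2/(2\sigma^2)}\,dp(x). \tag{9}$$
Let $g_R$ be the same integral restricted to $|x|\le R$. Pinsker's inequality and Lemma B.1 give $\|g-1\|_1+\|g_R-1\|_1\le C\sqrt{\mathcal F}$. Formula (9) gives $m(y)g(y)=e_\theta(y)\,g_R(y+\sigma^2\theta/a^2)$. A Gaussian shift and Cauchy–Schwarz then yield
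$$\|mg-e_\theta\|_1=\int|g_R-1|\,e_{\theta/a^2}\,dq\le\|g_R-1\|_1^{1/2}\Big(\int(g_R+1)\,e_{\theta/a^2}^2\,dq\Big)^{1/2}\le Ce^{C\rho L}\mathcal F^{1/4}.$$
The same bound holds for $\|m-e_\theta\|_1$. Also $\|m-e_\theta\|_3\le Ce^{C\rho L}$ and $\|mh\|_2\le e^{C\rho L}\sqrt{\mathcal F}$. Using $\|f\|_2\le\|f\|_1^{1/4}\|f\|_3^{3/4}$, we obtain
$$\|m\sqrt g-e_\theta\|_2\le Ce^{C\rho L}\mathcal F^{1/16}.$$
Together with (8) and $\|\nabla h\|_2\le\sqrt{L\mathcal F}$, this gives $|\nabla H(\theta)|\le C\sqrt L\,e^{C\rho L}\mathcal F^{9/16}$. Fix $\rho$ small and integrate from $0$. Then $|H(\theta)|\le\mathcal F^{1/2+1/20}$ for all real $|\theta|\le\rho\sqrt L$.

*Step 2: the low Hermite modes are small.* For a real unit vector $\omega$, let $\psi(z)=H(z\rho\sqrt L\,\omega)/\sqrt{\mathcal F}$. The subharmonic function $\log|\psi|$ is at most $L/200$ on the unit disc, and at most $-L/20$ on $[-1,1]$. Seen from a point with $|z|\le1/3$, the diameter of either half-disc has harmonic measure at least $1-\frac4\pi\arctan\frac13>\frac12$. Hence $|\psi(z)|\le e^{-L/50}$ for $|z|\le1/3$.

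By Cauchy's estimate, the homogeneous part $H_j$ of degree $j$ satisfies
$$|H_j(\omega)|\le\mathcal F^{1/2+1/50}\big(3/(\rho\sqrt L)\big)^j .$$
The map $h\mapsto H$ sends each Hermite polynomial to its leading monomial. So the degree-$j$ Hermite component $h_j$ of $h$ is the orthogonal projection of $H_j$ onto the degree-$j$ Hermite space. Since $\mathbb E|Z|^{2j}\le(d+2j)^j$,
$$\|h_j\|_2^2\le\|H_j\|_2^2\le C^j\mathcal F^{1+1/25}\qquad(j\le L).$$
For $c$ small, $\sum_{j\le cL}\|h_j\|_2^2$ is therefore negligible. The remaining modes contribute at most $\|\nabla h\|_2^2/(cL)$. □

We next isolate the particles that can make $u$ large. Let
$$A=\{x:|x|\le R,\ \mathbb P_x(u>1)>e^{-\eta L}\},\qquad M=p(A).$$
By (7) and Markov's inequality, $M\le Ce^{-(1-\eta)L}$.

**Lemma B.3.** $\mathbb E[(u-2)_+;X\notin A]\le2\mathcal I/(\eta L)+\mathsf n$.

*Proof.* For $x\notin A$ with $|x|\le R$, apply (4) to $z\mapsto(u(ax+\sigma z)-1)_+$ and use $(u-2)_+\le(u-1)_+^2$. The event $|X|>R$ contributes negligibly, by Lemma B.1. □

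If $M=0$, the theorem now follows from (7). Otherwise define
$$\pi(y)=\mathbb P(X\in A\mid Y=y),\qquad w=\log(\pi g)-2\le u-2 .$$
Let $\hat x_A(y)=\mathbb E[X\mid Y=y,X\in A]$, so that $|\hat x_A|\le R$. As in (2),
$$\nabla w=\frac a{\sigma^2}(\hat x_A-ay),\qquad\nabla u-\nabla w=\frac a{\sigma^2}\mathbb E\big[(X-\hat x_A)\mathbf 1_{X\notin A}\mid Y=y\big]. \tag{10}$$
In particular $|\nabla w|^2\le C\Xi$. Since $\pi\log(1/\pi)\le1$,
$$\mathbb E[(u-2)_+;X\in A]\le\mathbb E[\pi w_+]+\mathbb P(u>2). \tag{11}$$
It remains to bound $\mathbb E[\pi w_+]$.

**Lemma B.4.** *For each sufficiently small $\eta$, the event $\{X\in A\}$ splits into events $\mathsf G$ and $\mathsf B$ such that $\mathbb E[\Xi;\mathsf B]$ is negligible and the following hold on $\mathsf G$:*

1. *$|X\cdot Z|\le C\sqrt\eta L$, $\ w\le CL$, and $|\nabla w|\le C\sqrt L$;*
2. *$|\nabla u-\nabla w|\le C\sqrt L(1-\pi)+C$;*
3. *if $w\ge-\gamma L/8$, then $X\cdot\nabla w\ge\gamma L/2$.*

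*Proof.* Apply Lemma A.2 to $\xi=aX/\sigma$ conditioned on $X\in A$, with $r=aR/\sigma$, $\ell=2\eta L$ and $1-t=\eta^{1/4}$. Let $\mathsf G$ be the event that $X\in A$, the conclusion of that lemma holds, and
$$|Z|\le R,\qquad|X\cdot Z|\le R\sqrt{2\ell},\qquad|Z|^2\ge d-2\sqrt{d\ell},\qquad\mathbb E\big[|X|\mathbf 1_{|X|>R}\mid Y\big]\le1 .$$
Gaussian and chi-square tail bounds, Markov's inequality and Lemma B.1 give $\mathbb P(\mathsf B)\le6Me^{-2\eta L}+C\mathcal F^{3/2}$. So $\mathbb E[\Xi;\mathsf B]$ is negligible. Claims 1 and 2 follow from (10) and $|Y|\le2R$.

For claim 3, the definition of $\Phi$ gives
$$w(y)+2=\log M-d\log\sigma-\tfrac{a^2}2|y/\sigma|^2+\Phi(y/\sigma).$$
Evaluate $\Phi$ and its gradient at $Y/\sigma=\xi+Z$. We obtain the identity
$$aX\cdot\nabla w=\big[\xi\cdot\nabla\Phi-2\Phi\big]+a^2\big[\xi\cdot Z+|Z|^2-d\big]+2\Big(w+2+\log\frac1M-\kappa d\Big).$$
On $\mathsf G$ we have $\Phi\le|\xi+Z|^2/2\le CL$, so both square brackets are at least $-C\eta^{1/4}L$. The hypothesis $L\ge(1+\gamma)\kappa d$ gives
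$$\log(1/M)-\kappa d\ge(\gamma/2-\eta)L-C .$$
If $w\ge-\gamma L/8$, it follows that $aX\cdot\nabla w\ge(3\gamma/4-C\eta^{1/4})L-C\ge\gamma L/2$. □

**Lemma B.5.** *For $\eta$ sufficiently small, $\mathbb E[\pi^2w_-^2]\le C\mathcal F$.*

*Proof.* Let $\psi(w)=\min\{e^{w/4},1\}$ and $E_-=\mathbb E[e^{w/4};X\in A,\ w<0]$. Integration by parts in $Z$ gives
$$\mathbb E[\psi'(w)\,X\cdot\nabla w;X\in A]=\sigma^{-1}\mathbb E[\psi(w)\,X\cdot Z;X\in A].$$
Bound the left side separately on $\mathsf B$, on $\mathsf G\cap\{w<-\gamma L/8\}$, and on the rest of $\mathsf G$. Lemma B.4 yields
$$\frac{\gamma L}8E_-\le C\sqrt\eta L\big(E_-+\mathbb P(w\ge0)\big)+CLMe^{-\gamma L/32}+C\,\mathbb E[\Xi;\mathsf B].$$
Now fix $\eta<\gamma/64$, small enough for Lemma B.4 and for $C\sqrt\eta\le\gamma/16$. The last two terms are then negligible. Since $\mathbb P(w\ge0)\le C\mathcal F$ by (7), we get $E_-\le C\mathcal F$.

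Where $w<0$ and $u\ge w/2$, we have $\pi=e^{w+2-u}\le e^{2+w/2}$, so $\pi^2w_-^2\le C\pi e^{w/4}$. Where $w<0$ and $u<w/2$, we have $w_-^2\le4u_-^2$. Thus $\mathbb E[\pi^2w_-^2]\le CE_-+4\,\mathbb Eu_-^2\le C\mathcal F$. □

**Lemma B.6.** $\mathbb E[\pi w_+]\le C\,\mathbb E[\pi(1-\pi)w_+]+CL^{-1/2}\,\mathbb E[\pi w_-|\nabla u|]+\mathsf n$.

*Proof.* Define
$$Q=\mathbf 1_{\mathsf G}\big[(1-\pi)\mathbf 1_{w>0}+L^{-1/2}|\nabla u|\,\mathbf 1_{w\le0}\big].$$
By Lemma B.4, $0\le Q\le C_1$ for a constant $C_1\ge1$. For $x\in A$, set
$$\beta(x)=\mathbb P_x(w>0),\qquad b(x)=\mathbb E_x[\Xi;\mathsf B]+|v(x)| .$$
The integral $\int_Ab\,dp$ is at most $\mathbb E[\Xi;\mathsf B]+\sqrt{M\mathcal D}$, which is negligible. It therefore suffices to prove
$$\mathbb E_xw_+\le C\,\mathbb E_x[|w|Q]+CL^2b(x)\qquad(x\in A) \tag{12}$$
and integrate over $A$.

If $\beta\le Lb$, then $\mathbb E_xw_+\le CL\beta+Cb$, and (12) holds. Suppose now that $\beta>Lb$. Then $\mathbb P_x(\mathsf G\cap\{w>0\})>0$, so $x\ne0$ by claim 3 of Lemma B.4. On $\mathsf G$, the same lemma gives
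$$x\cdot\nabla u\ge\frac{\gamma L}3\mathbf 1_{w>0}-CLQ .$$
On $\mathsf B$ we have $L+|x\cdot\nabla u|\le C\Xi$. Since $\mathbb E_x[x\cdot\nabla u]=-x\cdot v(x)/a$, taking expectations gives
$$C\sqrt L\,b\ge\frac{\gamma L}3\beta-CL\,\mathbb E_xQ-Cb .$$
Hence $\mathbb E_xQ\ge c_1\beta$ for a constant $c_1\in(0,1)$.

Apply Lemma A.3 with
$$V(z)=w(ax+\sigma z)/\sqrt L,\qquad\mathbf e=x/|x|,\qquad\zeta=c_1/(2C_1),$$
taking for $\Omega$ the section of $\mathsf B$ at $x$. Claims 1 and 3 of Lemma B.4 give the gradient hypotheses with a constant $\alpha$, because $|x|\le C_0\sqrt L$ and $\sqrt L\le\gamma L/8$. Also $\int_\Omega(1+|\nabla V|^2)\,dq\le Cb\le c_*\beta$ for large $L$. The resulting $S$ satisfies
$$\mathbb E_x[|w|Q]\ge\sqrt L\,S\big(\mathbb E_xQ-C_1q(|V|<S)\big)\ge\frac{c_1}2\sqrt L\,S\beta\ge\frac{c_1c_*}2\,\mathbb E_xw_+ .$$
This proves (12). □

*Proof of Theorem 1.* We bound the two expectations on the right of Lemma B.6. The first satisfies
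$$\mathbb E[\pi(1-\pi)w_+]\le\mathbb E[(u-2)_+;X\notin A],$$
which Lemma B.3 controls. By Cauchy–Schwarz and Lemma B.5, the second is at most $C\sqrt{\mathcal F\mathcal I}$. Combining these bounds with (7), (11) and Lemmas B.2 and B.3 gives
$$\mathcal F\le C\,\mathcal I/L+C\sqrt{\mathcal F\,\mathcal I/L}+\mathsf n .$$
For $L\ge L_0$ we have $\mathsf n\le\mathcal F/2$. Therefore $\mathcal I\ge cL\mathcal F$. □

## C PROOF OF THEOREM 2

Let $L=\log(1/\delta)$. By (1), the flow reaches $\mathcal F\le\delta L$ within time $\mathcal G(p_0)/(2\delta L)$. While $\delta<\mathcal F\le\delta L$, and for $\delta_0$ small,
$$\log(1/\mathcal F)\ge L-\log L\ge\max\{L/2,(1+\gamma/2)\kappa d\}.$$
So Theorem 1 applies at these times, with $\gamma/2$ in place of $\gamma$.

- When its first alternative holds, (3) gives $\frac d{dt}\mathcal F^{-1/2}\ge1/2$. These times have total length at most $2/\sqrt\delta$.
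- When its second alternative holds, $\mathcal I\ge c\delta L/2$. Since $\int_0^\infty\mathcal I\,dt\le\mathcal G(p_0)$, these times have total length at most $2\mathcal G(p_0)/(c\delta L)$.

Adding the three durations proves the bound on $\tau$.

For the remaining claims, we may assume that $\mathcal F(p_t)>0$ for all $t$. For large $t$, Theorem 1 gives
$$\mathcal F\log(1/\mathcal F)\le\mathcal I/c+\mathcal D\,\mathcal F^{-1/2}\log(1/\mathcal F).$$
Both terms on the right are integrable in time by (3), because $r^{-1/2}\log(1/r)$ is integrable at $r=0$. By (1), $\log(1/\mathcal F(p_t))\ge\frac12\log t$ for large $t$. Hence $\int_1^\infty\mathcal F(p_t)\log t\,dt<\infty$. Finally, monotonicity gives
$$\frac t2\log\frac t2\cdot\mathcal F(p_t)\le\int_{t/2}^t\mathcal F(p_r)\log r\,dr\longrightarrow0 .\qquad□$$

## D PROOF OF THEOREM 3

### D.1 A rare cluster in high dimension

Choose $\zeta\in(0,1]$ with $\lambda\zeta^2\le\gamma\kappa/2$. Set
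$$b=\frac{\gamma\kappa d}4,\qquad m=\frac\delta b,\qquad t=\frac{\gamma\kappa}{8\lambda\delta},\qquad\omega=\zeta e^{-\lambda t}.$$
Since $\kappa d\ge\log(1/\delta_0)$, we may assume $b\ge1$. Let $p_0=(1-m)q+m\,\mathcal N(0,\omega^2I)$. For $\delta_0$ small, convexity of KL gives
$$\mathcal G(p_0)\le md\log\frac1\omega=\frac12+\frac{4\delta}{\gamma\kappa}\log\frac1\zeta\le1 .$$

Every Picard iterate is an odd function of the initial point. So $p_r$ is symmetric and $v_r(0)=0$ for all $r$. Together with $\nabla v_r\preceq\lambda I$, this gives $|X_t|\le e^{\lambda t}|X_0|$. Thus $p_t\ge m\nu$, where $\nu$ is a probability measure with second moment at most $\zeta^2d$.

The point mass at the origin has $U(x)=\kappa d-\lambda|x|^2/2$. By (5), $\mathcal F(\nu)\ge\kappa d-b$. Whenever $g\ge f\ge0$, we have $g\log g-g+1\ge f\log f-f$. Apply this with $g=p_{t,\epsilon}/q$ and $f=m\nu_\epsilon/q$, and use $\log(1/\delta)\le\kappa d-4b$:
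$$\mathcal F(p_t)\ge m\big(\mathcal F(\nu)+\log m-1\big)\ge m(3b-\log b-1)\ge2\delta .$$
Hence $\tau(p_0,\delta)\ge t$, which proves part (a). □

### D.2 Nearly atomic laws on the line

Let $d=1$, and let $F_N$ be the infimum of $\mathcal F$ over laws with at most $N$ atoms. Sublevel sets of $\mathcal F$ have bounded second moment, and $\mathcal F$ is weakly lower semicontinuous. So the infimum is attained at some law $p^*$, with distinct atoms $x_1,\dots,x_n$, positive masses $m_1,\dots,m_n$, and $n\le N$. Clearly $F_N>0$, and (5) with $p=q$ shows that $F_N\to0$.

We take $N$ large enough that $F_N\le1/e$. Below, $g$, $u$ and $U$ are computed from $p^*$, and $I_N=\mathcal I(p^*)>0$.

**Lemma D.1.** *The numbers $\lambda_i=-U''(x_i)$ are nonnegative and satisfy $\sum_im_i\lambda_i=I_N$. Moreover, $g\le e^{3/2}$ on $\mathbb R$.*

*Proof.* The remainder in (5) is of second order when we perturb the positions or the masses. Optimality and $\int U\,dp^*=F_N$ therefore give $U'(x_i)=0$ and $U(x_i)=F_N$. So $U-F_N$ has at least $2n$ real zeros, counted with multiplicity.

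We use two classical forms of Descartes' rule (Karlin, 1968), each proved by induction with Rolle's theorem.

- A nonzero sum of $n$ distinct real exponentials with affine coefficients has at most $2n-1$ real zeros.
- An everywhere absolutely convergent two-sided Laplace transform of a nonzero continuous function has at most as many real zeros, with multiplicity, as that function has sign changes.

By (9) and the first rule, $g'$ has at most $2n-1$ zeros. So $u-F_N$ has at most $2n$ sign changes. Up to a positive factor, $U(x)-F_N$ is the Laplace transform of $(u(y)-F_N)e^{-y^2/(2\sigma^2)}$ at a nonzero multiple of $x$. By the second rule, its zeros are exactly the $x_i$, and each is double. Hence it never changes sign.

By (9), $u(y)\le C_N(1+|y|)-a^2y^2/(2\sigma^2)$, so $U(x)\to-\infty$ as $|x|\to\infty$. We conclude that $U\le F_N$ everywhere and that $\lambda_i\ge0$. The identity $\sum_im_i\lambda_i=I_N$ is (6).

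Finally, $u(y)+a^2y^2/(2\sigma^2)$ is convex by (2). Jensen's inequality gives $u(ax)\le U(x)+a^2/2\le3/2$. □

**Lemma D.2.** *$I_N\le CF_N\log(1/F_N)$, with $C$ depending only on $\epsilon$.*

*Proof.* Since $g$ is bounded, $\|g-1\|_2^2\le C\|\sqrt g-1\|_2^2\le CF_N$. Formula (9) extends $g$ to an entire function with
$$|g(y+ir)|\le e^{a^2r^2/(2\sigma^2)}g(y).$$
Cauchy's estimate on circles of radius $\sqrt k$ gives $\|g^{(k)}\|_\infty^2\le(C_2k)^k$ for all $k\ge1$, with $C_2\ge1$.

Let $k=\lceil\log(1/F_N)\rceil$ and $B=2eC_2$. Let $g_j$ be the Hermite components of $g$. Then $\|g^{(k)}\|_2^2=\sum_jj(j-1)\cdots(j-k+1)\|g_j\|_2^2$. Splitting $\|g'\|_2^2=\sum_jj\|g_j\|_2^2$ at $j=Bk$ gives
$$\|g'\|_2^2\le Bk\|g-1\|_2^2+(Bk/2)^{1-k}(C_2k)^k\le CkF_N .$$
Since $g\ge0$, Taylor's formula gives $g'^2\le2\|g''\|_\infty\,g$. Therefore
$$I_N=\int\frac{g'^2}g\,dq\le2\|g'\|_2^2+C\,q(g<1/2)\le CkF_N .\qquad□$$

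**Lemma D.3.** *$T_d(F_N/2)\ge1/(3I_N)$ for every $d\ge1$.*

*Proof.* First let $d=1$. In this proof $C_N$ may depend on $N$, but not on $t$.

Consider laws supported in a fixed compact interval. On this class $\mathcal F$ is $W_2$-Lipschitz, by (5). By (2) and dominated convergence, $v'(x)$ is jointly continuous in the law and in $x$. So there is $\rho>0$ such that the intervals $J_i=[x_i-\rho,x_i+\rho]$ are disjoint and the following holds: if a law puts mass $m_i$ on each $J_i$, then its velocity satisfies $v'\le\lambda_i+I_N$ on $J_i$.

For large $t$, let $p_0$ spread the mass $m_i$ uniformly over the interval of length $e^{-(\lambda_i+2I_N)t}$ centered at $x_i$. By Lemma D.1,
$$\mathcal G(p_0)\le3I_Nt+C_N .$$

Suppose that each cluster stays in its interval $J_i$ up to a time $r\le t$. Since $\lambda_i\ge0$, Gronwall's inequality bounds its diameter at time $r$ by $e^{-I_Nt}$. Collapsing each cluster to a point produces a law with at most $N$ atoms. Hence
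$$F_N-C_Ne^{-I_Nt}\le\mathcal F(p_r)\le\mathcal F(p_0)\le F_N+C_Ne^{-I_Nt}. \tag{13}$$
By (3) and Cauchy–Schwarz,
$$\mathbb E|X_r-X_0|^2\le r\big(\mathcal F(p_0)-\mathcal F(p_r)\big)\le2C_N\,te^{-I_Nt}.$$
So each cluster contains a particle whose displacement is $o(1)$ as $t\to\infty$, uniformly in $r$. The diameters are also $o(1)$. For large $t$, the $i$th cluster therefore lies within $\rho/2$ of $x_i$.

By continuity, no cluster leaves its interval before time $t$. Then (13) gives $\mathcal F(p_t)>F_N/2$, and so
$$T_1(F_N/2)\ge\frac t{1+3I_Nt+C_N}.$$
Letting $t\to\infty$ proves the claim for $d=1$.

For $d>1$, start from $p_0\otimes\mathcal N(0,I_{d-1})$. Every Picard iterate leaves the last $d-1$ coordinates fixed and acts on the first as in dimension one. So $\mathcal F(p_t)$ and $\mathcal G(p_0)$ are unchanged. □

Part (b) of Theorem 3 follows from Lemmas D.2 and D.3, with $\delta_N=F_N/2$. □
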